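# The Optimal Rate of Boosted Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted Fitted Q-Iteration (B-FQI) estimates an action-value function by adding up regressors fitted to Bellman residuals. Suppose that the Bellman operator is an $L$-contraction in $L_2(\mu)$ and that each fit has relative error $\chi$. The known guarantee requires $\chi<(1-L)/(1+L)$, so at long horizons the regressor must be almost exact. We show that every $\chi<1$ suffices once each term of the additive model receives a weight that depends only on its age. We compute the resulting convergence factor in closed form and prove that it is minimax optimal for all $\chi,L\in(0,1)$. For fixed $\chi$ and horizon $H=1/(1-L)$, the optimal number of regressions per digit of accuracy is of order $H^{\pi/(2\arccos\chi)}$. We also give a finite-sample bound whose only representation assumption is that Bellman residuals are weakly learnable.

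## 1. Introduction

Approximate value iteration reduces reinforcement learning to a sequence of regressions, and its guarantees usually require each regression to be accurate. In supervised learning, boosting removes this requirement (Schapire, 1990; Friedman, 2001). A regressor that leaves a relative error $\chi<1$ on each residual gives error $\chi^k$ after $k$ rounds.

Tosatto et al. (2017) brought this idea to value iteration. Their algorithm, B-FQI, fits the Bellman residual $TQ_k-Q_k$ once per iteration and adds the fit to $Q_k$. When $T$ is $L$-Lipschitz in $L_2(\mu)$, they obtain the convergence factor $L+(1+L)\chi$. At $L=0.99$, this is below one only if $\chi$ is below about $0.005$. The central question of boosting therefore remains. *If Bellman residuals can only be weakly learned, can the value function be strongly learned, and at what cost?*

Several lines of work bear on this question. For policy evaluation, Parr et al. (2007) show that a new feature improves the error bound when its angle to the residual is below $\arccos\gamma$, which corresponds to $\chi^2+\gamma^2<1$. Fard et al. (2013) obtain the same factor as B-FQI. Xia and Wainwright (2022) alternate residual regression with least-squares temporal difference learning on reversible chains. Quasi-orthogonality inequalities (Feischl, 2022; Gantumur, 2026; Feischl & Niederkofler, 2026) apply without reversibility to schemes that solve a projected equation in every round, but do not identify the best rate over algorithms. Zanette (2023) gives statistical guarantees when a fraction of each residual is representable, and these cover iterative methods provided that they converge. Brukhim et al. (2022) boost policies under a different weak learning assumption.

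This paper answers the question throughout the range $0<\chi,L<1$. The **idea** is to let old regressors fade, replacing the model $\sum_{i<k}h_i$ by $\sum_{i<k}c_{k-i}h_i$ with fixed decreasing weights. We identify a number $\lambda=\lambda(\chi,L)<1$ such that the minimax relative error after $k$ regressions lies between $\lambda^k$ and a constant times $\lambda^k$. The upper bound holds for nonlinear Bellman operators, and the lower bound holds already for on-policy evaluation. As $L\to1$,
$$
\frac1{1-\lambda}\sim\frac18\Big(8(1-\chi^2)H\Big)^{\pi/(2\arccos\chi)} .
$$
Thus every fixed weak regressor can be boosted at a cost polynomial in the horizon, and its quality determines the degree. A regressor that explains half of each squared residual costs order $H^2$.

Our tools have classical origins. Conformal maps give optimal iterations for linear systems with a known spectral set (Eiermann et al., 1985) and optimal gain margins in control (Tannenbaum, 1980). Frequency-domain multipliers for nonlinear systems come from Zames and Falb (1968) and Megretski and Rantzer (1997), and were applied to algorithms by Lessard et al. (2016). Our lower bound uses the shift technique of Nemirovski and Yudin (1983). The main new step is Lemma 2, which shows that the multiplier optimal for linear problems is valid for every nonlinear contraction.

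## 2. Definitions

Consider a discounted MDP $(\mathcal X,\mathcal A,P,\mathcal R,\gamma)$ with finitely many actions, and a distribution $\mu$ on $\mathcal X\times\mathcal A$. For a transition $(X,A,R,X')$ with $(X,A)\sim\mu$, the empirical optimal backup is $\hat TQ=R+\gamma\max_aQ(X',a)$. The Bellman operator is $TQ=\mathbb E[\hat TQ\mid X,A]$. We use the same letters for the operators of policy evaluation and optimal stopping, and write $Q^*$ for the fixed point. The *Bellman residual* of $Q$ is $TQ-Q$.

**Norms and Operators.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$ and of its complexification.

**Assumption 1.** (Contraction) For some $L\in(0,1)$, we have $\|TQ-TQ'\|\le L\|Q-Q'\|$ for all $Q,Q'\in L_2(\mu)$.

This holds under the convergence condition of Tosatto et al. (2017), with $L=\gamma C_{\mu\to\infty}$, where $C_{\mu\to\infty}$ is the one-step concentrability coefficient. It holds with $L=\gamma$ for policy evaluation and optimal stopping under the stationary distribution (Tsitsiklis & Van Roy, 1999). It also holds with $L=\sqrt\gamma$ when a policy is evaluated under its discounted occupancy, since then $\gamma\mu P^\pi\le\mu$. By the triangle inequality, Assumption 1 gives
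$$
(1-L)\|Q-Q^*\|\le\|TQ-Q\|\le(1+L)\|Q-Q^*\|. \tag{1}
$$

An *additive model* is a linear combination of the functions that the regressor has returned so far.

**Assumption 2.** (Weak regressor) For some $\chi\in(0,1)$, whenever the regressor receives the Bellman residual $\varrho$ of an additive model, it returns $h$ with $\|\varrho-h\|\le\chi\|\varrho\|$.

The regressor may be nonlinear and may depend on the history. Tosatto et al. (2017) require this inequality for all targets, whereas we require it only for residuals. Throughout,
$$
\theta=\sqrt{1-\chi^2},\qquad \sigma=\sqrt{1-L^2},\qquad H=1/(1-L).
$$

## 3. Fading Boosted Fitted Q-Iteration

Suppose for a moment that the maps from error to residual and from residual to fit are multiplications by complex numbers. These numbers lie in the discs of radii $L$ and $\chi$ around $1$. Their products fill a region bounded by a Cartesian oval (Farouki et al., 2001). This motivates the following definitions, for $m\in\mathbb C$:
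$$
\Phi(m)=|m|^2-2\operatorname{Re}m-2\chi L|m|+\theta^2\sigma^2,\qquad
\mathcal O=\{\Phi\le0\},\qquad \Gamma=\{\Phi=0\}.
$$
Expanding the squares gives
$$
\theta^2\Phi(m)=|m-\theta^2|^2-(\chi|m|+L\theta^2)^2. \tag{2}
$$
Along each ray from $\theta^2$, the function $|m-\theta^2|-\chi|m|$ increases strictly from a negative value to infinity. Hence $\Gamma$ is a Jordan curve that bounds $\mathcal O$. The real points of $\mathcal O$ form the interval $[m_-,m_+]$, where $m_\pm=(1\pm\chi)(1\pm L)$. In particular $0\notin\mathcal O$, while $1$, $\theta^2$, $\sigma^2$ and $\theta^2\sigma^2$ are interior points.

**Definition 1.** (Rate and weights) Let $\varphi$ be the conformal map from the unit disc onto $(\mathbb C\cup\{\infty\})\setminus\mathcal O$ with $\varphi(0)=\infty$ and $\varphi^{-1}(0)>0$. Define
$$
\lambda=\varphi^{-1}(0)\in(0,1),\qquad
C(z)=\sum_{j\ge1}c_jz^j=-\frac1{\varphi(\lambda z)} .
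$$

The Riemann mapping theorem gives existence and uniqueness. By Carathéodory's theorem, $\varphi$ extends continuously to the unit circle and maps it onto $\Gamma$. Uniqueness gives $\varphi(\bar z)=\overline{\varphi(z)}$, so the weights $c_j$ are real. It also follows that $\varphi$ increases from $-\infty$ to $m_-$ on $(0,1]$ and maps the upper half-disc into the upper half-plane.

> **Algorithm 1** Fading B-FQI
>
> **Input:** weights $(c_j)$, $Q_0=0$
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad h_k\leftarrow$ weak fit of $\varrho_k=TQ_k-Q_k$
>
> $\quad Q_{k+1}\leftarrow\sum_{i=0}^{k}c_{k+1-i}\,h_i$
>
> **end for**

### 3.1. Remarks

The weights depend only on $\chi$ and $L$, and Theorem 7 gives a recursion for them. They decrease to a positive limit (Appendix A). The algorithm solves one regression per iteration and stores the same number of regressors as B-FQI.

**B-FQI comparison.** B-FQI is the case $c_j\equiv1$. Step sizes $\eta_k\ge0$ cannot make it converge in general when $\chi^2+L^2\ge1$. To see this, let the state rotate on a circle, take $\gamma=L$, and identify linear functions with complex numbers. For a suitable angle, $I-\gamma P$ is multiplication by $a=\sigma e^{i\arcsin L}$, because $|1-a|=L$. Multiplication by $s=\theta e^{i\arcsin\chi}$ is a weak regressor. Each step multiplies the error by $1-\eta_kas$, whose modulus is at least one because $\operatorname{Re}(as)\le0$.

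**Other targets.** If the regressor is accurate on *all* targets, one can freeze $TQ_k$ and boost towards it in an inner loop. This costs $O(\theta^{-2}H\log(2H))$ regressions per digit. The inner targets are not Bellman residuals, so Assumption 2 does not cover them. Theorem 6(b) shows that they give no advantage under that assumption alone.

**The role of Assumption 1.** Without it, weak learnability need not imply strong learnability. Take one state, two actions, unit rewards, $\gamma=0.9$, uniform $\mu$ and $f=(1,2)$. The residual of $tf$ is $(1,1)+t(0.8,-0.2)$ for $t\ge0$, and $(1,1)+|t|(0.1,1.1)$ for $t<0$. All these vectors lie in the convex cone of vectors whose cosine with $f$ is at least $1/5$. Projection on $f$ therefore satisfies Assumption 2, although $Q^*=(10,10)$ is not a multiple of $f$.

## 4. Theoretical Analysis

Section 4.1 proves convergence at rate $\lambda$, and Section 4.2 adds sampling error. Section 4.3 shows that $\lambda$ is optimal, and Section 4.4 evaluates it.

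### 4.1. Error Propagation

We need two properties of the oval. Set
$$
W(m)=\frac{\chi|m|}{L},\qquad a(m)=\frac{m+W(m)}{\theta^2+W(m)} .
$$

**Lemma 1.** *Let $m\in\Gamma$, $W=W(m)$ and $a=a(m)$. For all $x,y$ in a complex Hilbert space,*
$$
\|y-mx\|^2+W\|x-y\|^2-\chi^2\|y\|^2-L^2W\|x\|^2=(\theta^2+W)\|y-ax\|^2 .
$$

*Proof.* The left side equals
$$
(\theta^2+W)\|y\|^2-2\operatorname{Re}\langle(m+W)x,y\rangle+(|m|^2+\sigma^2W)\|x\|^2 .
$$
This is the stated square, because
$$
(\theta^2+W)(|m|^2+\sigma^2W)-|m+W|^2=W\Phi(m)-(\chi|m|-LW)^2=0. \qquad\square
$$

Lemma 1 combines the two assumptions, but its weight $W$ will depend on frequency. A nonlinear contraction need not contract a frequency-weighted norm of sequences. The next lemma shows that this particular norm is a positive combination of squared increments, each of which does contract.

**Lemma 2.** *There are $w_j\ge0$ with $\sum_jw_j<\infty$ such that*
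$$
|\varphi(z)|=\sum_{j\ge1}w_j\,|\lambda^j-z^j|^2\qquad\text{for }|z|=1 .
$$

*Proof.* We first extend $|m|$ holomorphically off $\Gamma$. Let $p(m)=m(m-\theta^2)(m-\sigma^2)$. Let $q(m)$ be the square root of $(\theta^2-m)(\sigma^2-m)$ that is holomorphic off the segment joining $\theta^2$ and $\sigma^2$, and positive to its left. Define $\sqrt{p(m)}=\sqrt m\,q(m)$, using the principal root of $m$.

Substituting $\bar m=|m|^2/m$ into $\Phi(m)=0$ gives
$$
(m-1)|m|^2-2\chi Lm|m|=m(m-\theta^2\sigma^2).
$$
Multiply by $m-1$ and add $\chi^2L^2m^2$. Since $1+\theta^2\sigma^2-\chi^2L^2=\theta^2+\sigma^2$, the result is $\big((1-m)|m|+\chi Lm\big)^2=p(m)$. Therefore
$$
(1-m)|m|+\chi Lm=\sqrt{p(m)}\qquad(m\in\Gamma). \tag{3}
$$
The sign is correct at $m=m_-$, and it cannot change because $p$ has no zero on the connected curve $\Gamma$.

Now define
$$
F(z)=\frac{\sqrt{p(m)}-\chi Lm}{1-m},\qquad m=\varphi(z). \tag{4}
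$$
This function is holomorphic in the disc slit along $[0,\lambda]$. It is continuous up to the unit circle, where it equals $|\varphi|$ by (3). Its Laurent coefficients $b_j$ on $\lambda<|z|<1$ are thus the Fourier coefficients of a real even function, so $b_j=b_{-j}\in\mathbb R$.

We have $F(z)=O(|z|^{-1/2})$ near $0$, and $F(z)\to0$ as $z\to\lambda$. For $j\ge1$ we may therefore collapse the contour in $b_{-j}=\frac1{2\pi i}\oint F(z)z^{j-1}dz$ onto the slit:
$$
b_{-j}=-\frac1\pi\int_0^\lambda \operatorname{Im}F(x+i0)\,x^{j-1}dx . \tag{5}
$$
On the upper side of the slit, $m=-s+i0$ with $s>0$, and $\operatorname{Im}F=\sqrt s\,q(-s)/(1+s)>0$. Hence $b_{\pm j}=-w_j\lambda^j$ with $w_j>0$.

For real $x\in(\lambda,1)$ we now have $F(x)=b_0-\sum_jw_j\lambda^j(x^j+x^{-j})$. Letting $x\downarrow\lambda$, monotone convergence gives $b_0=\sum_jw_j(1+\lambda^{2j})$. On the unit circle, it follows that
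$$
F(z)=\sum_jw_j\big(1+\lambda^{2j}-\lambda^j(z^j+z^{-j})\big)=\sum_jw_j|\lambda^j-z^j|^2. \qquad\square
$$

The main estimate makes no assumption on the regression errors $\epsilon_t=\varrho_t-h_t$. Write $\Lambda=\lambda^2/(1-\lambda^2)$.

**Theorem 3.** *Under Assumption 1, for arbitrary $h_0,h_1,\ldots\in L_2(\mu)$ and every $k\ge0$, Algorithm 1 satisfies*
$$
\chi^2\sum_{t=0}^{k}\lambda^{-2t}\|\varrho_t\|^2\le\theta^2\Lambda\|\varrho_0\|^2+\sum_{t=0}^{k-1}\lambda^{-2t}\|\epsilon_t\|^2 .
$$

*Proof.* **Step 1: a recursion for the error.** Let
$$
\sum_{j\ge1}g_jz^j=\frac{C(z)}{1+C(z)}=\frac1{1-\varphi(\lambda z)} .
$$
Since $1$ is interior to $\mathcal O$, this function is bounded and holomorphic on $|z|<1/\lambda$. Its value at $z=1$ gives $\sum_jg_j=1$.

The algorithm sets $\sum_tQ_tz^t=C(z)\sum_th_tz^t$ as formal power series, and $h_t=TQ_t-Q_t-\epsilon_t$. Solving for $Q_t$ gives
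$$
Q_t=\sum_{j=1}^tg_j(TQ_{t-j}-\epsilon_{t-j}).
$$
For $t<0$, put $Q_t=0$ and $\epsilon_t=\varrho_t=\varrho_0$, so that $TQ_t-\epsilon_t=0$. With $x_t=Q^*-Q_t$ and $d_t=Q^*-TQ_t$, we obtain for all $t\in\mathbb Z$
$$
x_t=\sum_{j\ge1}g_j(d_{t-j}+\epsilon_{t-j}),\qquad \varrho_t=x_t-d_t. \tag{6}
$$

**Step 2: two norms on sequences.** Let $\mathcal S$ be the space of sequences $(u_t)_{t\in\mathbb Z}$ in $L_2(\mu)$ with $\|u\|_\lambda^2=\sum_t\lambda^{-2t}\|u_t\|^2<\infty$. Write $\hat u(z)=\sum_tu_t(z/\lambda)^t$ for $|z|=1$, and let $\int$ denote the mean over the unit circle. Parseval's identity gives $\|u\|_\lambda^2=\int\|\hat u\|^2$. Together with Lemma 2, it also gives
$$
[u]^2:=\int W(\varphi)\|\hat u\|^2=\frac\chi L\sum_{j\ge1}w_j\sum_{t\in\mathbb Z}\lambda^{2(j-t)}\|u_t-u_{t-j}\|^2<\infty. \tag{7}
$$

**Step 3: minimizing over continuations.** Let $e_t=\epsilon_t$ for $t<k$ and $e_t=0$ otherwise. Let $\mathcal U$ be the set of $d'\in\mathcal S$ with $d'_t=d_t$ for $t\le k$. Our sequences are constant at negative times, so $e\in\mathcal S$ and $\mathcal U$ is nonempty. Put $M=\inf_{d'\in\mathcal U}[d']^2$.

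Fix $d'\in\mathcal U$, and define
$$
x'_t=\sum_{j\ge1}g_j(d'_{t-j}+e_{t-j}),\qquad y'=x'-d'.
$$
Then $\hat x'=(\hat d'+\hat e)/(1-\varphi)$. Hence $x',y'\in\mathcal S$ and $\hat e=\hat y'-\varphi\hat x'$. Applying Lemma 1 with $m=\varphi(z)$ and integrating yields
$$
\chi^2\|y'\|_\lambda^2+L^2[x']^2\le\|e\|_\lambda^2+[d']^2. \tag{8}
$$
By (6), we have $x'_t=x_t$ and $y'_t=\varrho_t$ for $t\le k$.

Next let $d''_t=Q^*-T(Q^*-x'_t)$. This sequence agrees with $d$ up to time $k$ and satisfies $\|d''_t\|\le L\|x'_t\|$, so $d''\in\mathcal U$. Also $\|d''_t-d''_s\|\le L\|x'_t-x'_s\|$ for all $s,t$. Thus (7) gives $M\le[d'']^2\le L^2[x']^2$. Substituting in (8),
$$
\chi^2\sum_{t\le k}\lambda^{-2t}\|\varrho_t\|^2+M\le\sum_{t<k}\lambda^{-2t}\|\epsilon_t\|^2+[d']^2 .
$$
Taking the infimum over $d'$ cancels $M$. The negative times contribute $\chi^2\Lambda\|\varrho_0\|^2$ on the left and $\Lambda\|\varrho_0\|^2$ on the right, which gives the claim. $\square$

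**Corollary 4.** *Under Assumptions 1 and 2, for every $k\ge0$,*
$$
\|\varrho_k\|\le\frac{\theta\sqrt\Lambda}{\chi}\,\lambda^k\|\varrho_0\|,\qquad
\|Q_k-Q^*\|\le\frac{2H\theta\sqrt\Lambda}{\chi}\,\lambda^k\|Q^*\| .
$$

*Proof.* Insert $\|\epsilon_t\|\le\chi\|\varrho_t\|$ in Theorem 3 and cancel the terms with $t<k$. The second bound follows from (1). $\square$

### 4.2. Finite-Sample Error Analysis

Let $\mathcal F$ be a set of $d\ge3$ functions with $\|f\|\le1$ and $|f|\le B$. At iteration $k$, draw $n$ fresh i.i.d. transitions and form the empirical residual $\tilde\varrho_k=\hat TQ_k-Q_k$. Let $\hat\alpha(f)$ be the sample mean of $f\tilde\varrho_k$. The regressor picks $\hat f\in\mathcal F$ maximizing $|\hat\alpha(f)|$ and returns $h_k=\hat\alpha(\hat f)\hat f$.

We use the sample form of Assumption 1,
$$
\mathbb E|\hat TQ-\hat TQ'|^2\le L^2\|Q-Q'\|^2, \tag{9}
$$
which holds in each case listed after that assumption. Let $v=\mathbb E|\hat TQ^*-Q^*|^2$ be the noise at the solution.

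**Theorem 5.** *Assume (9). Suppose that, for some $\delta\in(0,1]$, the Bellman residual $\varrho$ of every $Q\in\operatorname{span}\mathcal F$ satisfies $\max_{f\in\mathcal F}|\langle f,\varrho\rangle|\ge(1+\delta)\theta\|\varrho\|$. If $n\ge320B^2H^2\log(2d)/(\delta\theta)^2$, then*
$$
\mathbb E\|\varrho_k\|^2\le\frac{\Lambda}{\chi^2}\left(\theta^2\lambda^{2k}\|\varrho_0\|^2+\frac{80B^2v\log(2d)}{\delta n}\right).
$$

*Proof.* Condition on the data used before iteration $t$. Put $\Delta=\max_f|\hat\alpha(f)-\langle f,\varrho_t\rangle|$ and $\alpha=\langle\hat f,\varrho_t\rangle$. Expanding the square gives $\|\epsilon_t\|^2\le\|\varrho_t\|^2-\alpha^2+\Delta^2$. The choice of $\hat f$ gives
$$
(1+\delta)^2\theta^2\|\varrho_t\|^2\le(|\alpha|+2\Delta)^2\le(1+\delta)(\alpha^2+4\Delta^2/\delta).
$$
Consequently $\|\epsilon_t\|^2\le(\chi^2-\delta\theta^2)\|\varrho_t\|^2+5\Delta^2/\delta$.

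Nemirovski's inequality (Bühlmann & van de Geer, 2011, Lemma 14.24) states that, for independent $Z_i\in\mathbb R^d$ with $d\ge3$,
$$
\mathbb E\max_j\Big|\sum_i(Z_{ij}-\mathbb EZ_{ij})\Big|^2\le8\log(2d)\,\mathbb E\max_j\sum_iZ_{ij}^2 .
$$
Hence $\mathbb E\Delta^2\le8B^2\log(2d)\,\mathbb E\tilde\varrho_t^2/n$. By (9) and (1), $\mathbb E\tilde\varrho_t^2\le2v+8H^2\|\varrho_t\|^2$. The condition on $n$ now gives
$$
\mathbb E\|\epsilon_t\|^2\le\chi^2\|\varrho_t\|^2+\frac{80B^2v\log(2d)}{\delta n}.
$$
Remove the conditioning and take expectations in Theorem 3. All second moments are finite by induction, so the terms with $t<k$ cancel. Finally, $\sum_{t=0}^{k-1}\lambda^{2(k-t)}\le\Lambda$. $\square$

The bound has no approximation term, although no individual fit needs to be accurate. In deterministic problems $v=0$, so a fixed batch size gives geometric convergence to $Q^*$. This makes precise the suggestion of Tosatto et al. (2017) that shrinking residuals save samples.

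### 4.3. Lower Bound

We now consider any algorithm that calls the regressor adaptively. After $k$ calls, it may output any function $Q(x)=\Psi(h_0(x),\dots,h_{k-1}(x))$ with $\Psi$ measurable. It may be randomized, know the MDP, and use unlimited computation.

**Theorem 6.** *Let $\chi,L\in(0,1)$ and $N\ge1$. There is a deterministic single-action MDP with bounded rewards, $\gamma=L$, stationary $\mu$ and $Q^*\ne0$, together with regressors $S$ and $S'$, such that*
$$
\|Q-Q^*\|\ge\lambda^k\|Q^*\|
$$
*after any $k\le N$ calls, in both of the following cases.*

*(a) The algorithm submits only Bellman residuals of additive models to $S$. Here $S$ is a fixed map with $\|y-Sy\|\le\chi\|y\|$ for every $y\in L_2(\mu)$.*

*(b) The algorithm submits arbitrary targets to $S'$, which satisfies Assumption 2.*

*Proof.* **Step 1: a chain of subspaces.** We work in the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. Let $V_t$ be the closed span of $\{z^j:j>-t\}$, and put
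$$
\xi(z)=\frac z{z-\lambda}=\sum_{j\ge0}\lambda^jz^{-j},\qquad
E_t=\operatorname{span}\{\varphi\xi,\dots,\varphi^t\xi\},\qquad E_0=\{0\}.
$$
Both $z\varphi$ and $\varphi\xi$ are bounded and holomorphic in the disc. Hence $\varphi V_t\subset V_{t+1}$ and $\varphi\xi\in V_1$. It follows that $E_t\subset V_t$, and so
$$
\operatorname{dist}(\xi,E_t)\ge\operatorname{dist}(\xi,V_t)=\lambda^t\|\xi\|. \tag{10}
$$
Write $a$ for the function $a(\varphi(z))$, which has real Fourier coefficients. Identity (2) gives $|1-a|=L$. Lemma 1 with $x=1$ and $y=a$ then gives $|a-\varphi|=\chi|a|$. For $u\in E_t$ we have $\varphi\cdot(\xi-u)\in E_{t+1}$, and therefore
$$
\operatorname{dist}\big(a\cdot(\xi-u),E_{t+1}\big)\le\chi\|a\cdot(\xi-u)\|. \tag{11}
$$

**Step 2: the MDP.** Multiplication by $(1-a)/L$ is an isometry $U_0$. Let $Y=\mathbb R\xi+E_N$ and $Z=Y+U_0Y$. Since $Z$ is finite-dimensional, $U_0|_Y$ extends to an orthogonal map $U$ of $Z$.

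The state space is the unit sphere of $Z$, and $\mu$ is uniform. The transition is $x\mapsto U^\top x$, which preserves $\mu$, so Assumption 1 holds with $\gamma=L$. The functions $\ell_u(x)=\sqrt{\dim Z}\,\langle u,x\rangle$ embed $Z$ isometrically in $L_2(\mu)$, and $P\ell_u=\ell_{Uu}$.

Take the reward $\ell_{a\xi}$. Then $Q^*=\ell_\xi$, and for $u\in E_N$ the Bellman residual of $\ell_u$ is $\ell_{a\cdot(\xi-u)}$.

**Step 3: the regressors.** Let $\Pi_j$ be the least-squares projection on $\{\ell_u:u\in E_j\}$. Define $Sy=\Pi_jy$ for the smallest $j\le N$ with $\|y-\Pi_jy\|\le\chi\|y\|$, and $Sy=y$ if there is no such $j$. Let $S'$ answer its $j$-th call with $\Pi_jy$ when $j\le N$, and with $y$ afterwards.

By (11), $S'$ satisfies Assumption 2. In both cases, the first $k\le N$ answers belong to $\{\ell_u:u\in E_k\}$. This is immediate for $S'$, and follows from (11) by induction for $S$.

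The output $Q$ is therefore invariant under the reflection of $Z$ that fixes $E_k$ and negates its orthogonal complement. Even and odd functions for this reflection are orthogonal in $L_2(\mu)$. The odd part of $Q^*$ has norm $\operatorname{dist}(\xi,E_k)$, so (10) completes the proof. $\square$

Corollary 4 and Theorem 6 show that $\lambda$ is the exact minimax convergence factor under Assumptions 1 and 2. The lower bound does not exclude better rates under further structure, such as bounded transition densities or exact least squares over one fixed class.

### 4.4. The Rate in Closed Form

Let $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\tau)^{-1/2}d\tau$ be the complete elliptic integral, and define
$$
I_1=\int_0^{(1-\chi)(1-L)}\frac{dm}{\sqrt{m(\theta^2-m)(\sigma^2-m)}},\qquad
I_2=\int_0^\infty\frac{ds}{\sqrt{s(s+\theta^2)(s+\sigma^2)}} .
$$
The link between Cartesian ovals and elliptic integrals is classical (Greenhill, 1892). We derive the form that we need.

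**Theorem 7.** *The rate $\lambda$ is the unique solution in $(0,1)$ of*
$$
\frac{\mathbf K(\lambda)}{\mathbf K(\sqrt{1-\lambda^2})}=\frac{I_2}{2I_1}. \tag{12}
$$
*The weights are determined by $c_1=\big(I_2/(2\mathbf K(\lambda))\big)^2$ and*
$$
z(1-z)(1-\lambda^2z)\,C'(z)^2=c_1\,C(z)\big(1+\theta^2C(z)\big)\big(1+\sigma^2C(z)\big). \tag{13}
$$

*Proof.* By (3), $\partial\Phi/\partial\bar m=-\sqrt{p(m)}/|m|\ne0$ on $\Gamma$. Thus $\Gamma$ is a regular analytic curve, and $\varphi$ extends holomorphically across the unit circle. The same formula shows that $\sqrt{p(m)}$ is normal to $\Gamma$. So is $z\varphi'(z)$, and hence $z^2\varphi'^2/p(\varphi)>0$ on the circle.

Consider the function
$$
z(z-\lambda)(1-\lambda z)\,\frac{\varphi'(z)^2}{p(\varphi(z))}.
$$
Its singularities at $0$ and $\lambda$ are removable, so it is holomorphic on the closed disc. It is positive on the circle, where $(z-\lambda)(1-\lambda z)/z=|1-\lambda z|^2$. It therefore equals a constant $c>0$.

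Separating variables on $(0,\lambda)$ and on $(\lambda,1)$ gives
$$
I_2=\sqrt c\int_0^\lambda\frac{dz}{\sqrt{z(\lambda-z)(1-\lambda z)}}=2\sqrt c\,\mathbf K(\lambda),
$$
$$
I_1=\sqrt c\int_\lambda^1\frac{dz}{\sqrt{z(z-\lambda)(1-\lambda z)}}=\sqrt c\,\mathbf K(\sqrt{1-\lambda^2}).
$$
Both evaluations use $z=\lambda t^2$. In the second, the symmetry $z\mapsto1/z$ first identifies the integral with half of the integral over $(\lambda,1/\lambda)$. This proves (12), whose left side is strictly increasing.

Substituting $\varphi(\lambda z)=-1/C(z)$ gives (13) with $c$ in place of $c_1$, and the coefficient of $z$ shows that $c=c_1$. For $j\ge2$, the coefficient of $z^j$ expresses $(2j-1)c_1c_j$ in terms of earlier weights. $\square$

**Corollary 8.** *The rate is symmetric in $\chi$ and $L$, and*
$$
1-\lambda\sim
\begin{cases}
8\,\big(\sigma/(4\theta)\big)^{\pi/\arccos\chi}&\text{as }L\to1\text{ with }\chi\text{ fixed},\\[2pt]
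8\,\big(\theta/(4\sigma)\big)^{\pi/\arccos L}&\text{as }\chi\to1\text{ with }L\text{ fixed},\\[2pt]
8\exp\big(-\pi^2/(2\sigma)\big)&\text{as }\chi=L\to1 .
\end{cases}
$$

*Proof.* The function $\Phi$ is symmetric in $\chi$ and $L$, so the second case follows from the first. As $k\to0$, the standard expansions are
$$
\mathbf K(k)=\pi/2+O(k^2),\qquad \mathbf K(\sqrt{1-k^2})=\log(4/k)+O\big(k^2\log(1/k)\big).
$$
Whenever $I_2/I_1\to\infty$, equation (12) therefore gives
$$
\log\frac8{1-\lambda}=\frac{\pi I_2}{2I_1}+o(1).
$$

Fix $\chi$ and let $L\to1$. The substitution $s=\theta^2\cot^2\tau$ gives
$$
I_2=\frac2\theta\,\mathbf K\big(\sqrt{1-\sigma^2/\theta^2}\big)=\frac2\theta\log\frac{4\theta}\sigma+o(1).
$$
In $I_1$, substitute $m=\sigma^2\sin^2\tau$. The upper limit satisfies $\sin^2\tau=(1-\chi)/(1+L)$, so $I_1=\theta^{-1}\arccos\chi+O(\sigma^2)$. This proves the first case.

When $\chi=L$, direct integration gives $I_2=\pi/\sigma$ and $I_1=\operatorname{artanh}(\sigma)/\sigma$, which proves the third. $\square$

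For fixed $\chi$ and large $H$, reaching relative error $\varepsilon$ thus requires
$$
\Omega\big(H^{\pi/(2\arccos\chi)}\log(1/\varepsilon)\big)
$$
regressions in the worst case, and Algorithm 1 uses
$$
O\big(H^{\pi/(2\arccos\chi)}\log(H/\varepsilon)\big).
$$
The third case shows that no algorithm has a cost bounded by a single polynomial in $H$ and $1/\theta$.

## 5. Conclusion and Future Works

When the Bellman operator contracts in the regression norm, weak learnability of Bellman residuals implies strong learnability of the value function. A fixed reweighting of the B-FQI ensemble achieves this. In the worst case, neither refitting the ensemble nor combining its members nonlinearly improves the convergence factor.

The weights require upper bounds on $\chi$ and $L$, and it would be useful to adapt to these from data. It also remains to find which conditions can replace Assumption 1 under large distribution shift, given the counterexample in Section 3.1. Finally, our analysis is worst-case, and the empirical behavior of fading weights has yet to be studied.

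## A. Monotonicity of the Weights

**Lemma 9.** *The weights $c_j$ decrease strictly to $c_\infty=1/(\lambda\varphi'(\lambda))>0$.*

*Proof.* The function $1/\varphi(z)+c_\infty/(1-z/\lambda)$ is holomorphic in the disc, with Taylor coefficients $-(c_j-c_\infty)\lambda^{-j}$ for $j\ge1$. On the unit circle, the added term has only negative powers of $z$. These numbers are therefore the Fourier coefficients of $1/\varphi$ at index $j$, and of $1/\bar\varphi$ at index $-j$.

With $F$ from (4) and $m=\varphi(z)$, on the circle we have
$$
\frac1{\bar\varphi}=\frac{\varphi}{F^2}=\frac{(1-m)^2}{\big(q(m)-\chi L\sqrt m\big)^2}=:J(z).
$$
The product $(q-\chi L\sqrt m)(q+\chi L\sqrt m)=(m-1)(m-\theta^2\sigma^2)$ vanishes only at interior points of $\mathcal O$. Also $J(z)\to1$ as $z\to0$. Hence $J$ is bounded and holomorphic in the slit disc.

On the upper side of the slit, $q-\chi L\sqrt m$ has argument in $(-\pi/2,0)$, so $\operatorname{Im}J>0$. Collapsing the contour as in (5) gives
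$$
c_j-c_\infty=\frac{\lambda^j}{\pi}\int_0^\lambda\operatorname{Im}J(x+i0)\,x^{j-1}dx,
$$
which decreases strictly to zero. $\square$
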